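\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cc}{{\rm c}}
\newcommand{\Ro}{R_{\rm obl}}
\newcommand{\Rp}{R_{\rm pub}}
\newcommand{\Rd}{R_{\rm det}}

\title{Derandomizing Partial-Feedback Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
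\maketitle

\begin{abstract}
In partial-feedback online learning, an unknown set of hypotheses determines the acceptable labels of each instance. The learner sees one acceptable label per round and never sees its own loss. We study when this protocol requires randomness. First, if the acceptable sets are not restricted in advance, then every class learnable by a randomized learner is learnable by a deterministic one. This holds for every label space and needs no Helly-type condition. Second, under arbitrary restrictions and with countably many labels, learnability with public randomness is equivalent to deterministic learnability. This resolves an open problem of Shao, Fang, Lin and Tao. Third, we determine, up to constants, all possible pairs of public and deterministic regret rates. For $\alpha,\beta\in[0,1]$, the rates $T^\alpha$ and $T^\beta$ occur together if and only if $\alpha\le\beta\le1-(1-\alpha)^2/(2-\alpha)$. In particular, public randomness can reduce the regret from $\sqrt T$ to a constant.
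\end{abstract}

\section{Introduction}

A question can have many right answers even though the training log keeps only one of them. \citet{shao} model this situation as \emph{partial-feedback online learning}. A hidden group of annotators $F$ is taken from a known class $\cH\subseteq\Y^{\X}$, and a label is acceptable for $x$ if some annotator in the group would give it. The learner has to produce acceptable labels without being told whether it has done so.

In ordinary realizable online classification, a randomized learner can be replaced by its most likely prediction at the cost of a factor of two. With several right answers this fails: a distribution can be almost entirely correct while its most likely label is wrong. Whether randomness is needed therefore becomes a basic question about the model.

\medskip\noindent\textbf{Protocol.}
In round $t$ the learner receives $x_t$, makes a prediction, and is shown a \emph{witness} $y_t\in F(x_t):=\{f(x_t):f\in F\}$. A prediction outside $F(x_t)$ is a mistake. The model also has a known family $\cS$ of label sets, with the promise that $F(x_t)\in\cS$. In the \emph{unrestricted} model nothing is promised, so any group of annotators can be the target.

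\medskip\noindent\textbf{Two kinds of randomness.}
In the \emph{oblivious} setting the adversary knows the learner's distributions but not the labels drawn from them. In the \emph{public} setting each drawn label is disclosed once that round's witness is fixed, and $F$ is selected at the end of the game. We write $\Ro$, $\Rp$ and $\Rd$ for the oblivious, public and deterministic minimax regrets.

\medskip\noindent\textbf{What was known.}
\citet[Theorem~16]{shao} derandomize oblivious learners under a condition on $\cS$. For some fixed $p$, every subfamily with empty intersection must contain either $p$ sets or a decreasing sequence whose intersection is already empty. The unrestricted model violates this condition whenever $\Y$ is infinite. They also give a restricted problem that is learnable in the oblivious setting but not in the public one (Theorem~19). They ask whether public and deterministic learnability can differ (Section~5.3).

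\medskip\noindent\textbf{Contributions.}
We settle both the unrestricted case and the public case.
\begin{itemize}
\item \emph{(Unrestricted sets need no randomness)} In the unrestricted model, $\Ro(T)=o(T)$ if and only if $\Rd(T)=o(T)$, for all $\X$, $\Y$ and $\cH$ (Theorem~\ref{thm:free}). Any separation must therefore come from a promise on the acceptable sets.
\item \emph{(Public learnability is deterministic learnability)} For every $\cS$ and countable $\Y$,
\[
\Rd(T)\le\min_{1\le n\le T}\bigl\{\lceil T/n\rceil\Rp(n)+n\Rp(T)\bigr\}
\]
(Theorem~\ref{thm:public}). This answers the open problem. For uncountable $\Y$ the result holds under a measurability assumption, which cannot be dropped (Example~\ref{ex:omega}).
\item \emph{(The exact price of determinism)} For every growth rate of $\Rp$, some problem attains this bound at all horizons, up to universal constants. Every intermediate deterministic rate occurs as well (Theorem~\ref{thm:tight} and Corollary~\ref{cor:region}).
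\end{itemize}

\noindent\textbf{Technical Challenge.}
Derandomization usually relies on a uniform law of large numbers over the possible targets, and none is available here. A target may use a new hypothesis in every round. Even for single hypotheses, online learnability with infinitely many labels does not imply such a law \citep{hanneke23}. Both of our reductions instead run two learners, the first of which manufactures the witnesses given to the second. In the unrestricted model, the manufactured witnesses can be explained by boundedly many members of $F$. For such small targets we can compare pairs of labels online, and comparisons suffice for rounding. In the public setting, the distribution of a manufactured witness is known before the prediction is made, which reverses the order of the two players' moves.

\section{Related Works}

The mistake-bound theory of online classification starts with \citet{littlestone}. When the entire acceptable set is revealed, \citet{raman} separate deterministic from randomized learnability and show that a finite Helly number removes the separation. \citet{shao} introduce the set-realizable protocol and the public setting used here, and prove that $\Rd(T)$ equals their partial-feedback Littlestone dimension ${\rm PFL}_T$. For learning from one correct demonstration, \citet{joshi} give a deterministic mistake bound that is logarithmic in the number of targets. \citet{pour} characterize deterministic mistake bounds for finite label spaces, and \citet{hanneke26} develop a PAC theory for acceptable sets of bounded size. Finite label spaces and bounded acceptable sets both have finite Helly number, so the difficulty addressed here does not arise for them. The price of determinism under bandit feedback is studied by \citet{filmus}. In competitive analysis, \citet{bbktw} derandomize algorithms that face adaptive adversaries, in part by composing two randomized algorithms. Theorem~\ref{thm:public} is in that spirit. Their players alternate, however, while a witness and a public prediction are simultaneous moves. We also borrow three standard devices: experts that guess the update times of a conservative learner \citep{bendavid}, the method of conditional expectations \citep{raghavan}, and weight doubling, which \citet{joshi} use to control unobserved mistakes.

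\section{Formal Definition}

A \emph{problem} consists of an instance space $\X$, a measurable label space $\Y$ whose singletons are measurable, a family $\cS$ of measurable label sets, and a class $\cH\subseteq\Y^\X$. A set $F\subseteq\cH$ is \emph{consistent} with a sequence of pairs $(x_t,y_t)$ if $y_t\in F(x_t)\in\cS$ for every $t$. We assume that at least one pair has a consistent set. Only the set-realizable regime is considered, so regret is the number of mistakes.

\medskip\noindent\textbf{Oblivious and deterministic learners.}
A learner maps any sequence of past pairs and a current instance $x_t$ to a probability measure $\pi_t$ on $\Y$. Its loss against $F$ is $\sum_t\pi_t(F(x_t)^\cc)$. The value $\Ro(T)$ is the infimum over learners of the supremum of this loss over sequences of length $T$ and consistent sets $F$. Allowing only point masses gives $\Rd(T)$.

Repeating a pair does not change which sets are consistent, so a guarantee for $n$ rounds also holds for fewer rounds. Restarting a learner gives $\Rd(T)\le\lceil T/n\rceil\Rd(n)$.

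\begin{definition}
An \emph{$(n,\varepsilon)$-learner} has loss at most $\varepsilon n$ on every sequence of at most $n$ pairs, against every consistent set. A problem is \emph{unrestricted} if $\cS$ contains every nonempty finite subset of $\Y$.
\end{definition}

\noindent\textbf{Public learners.}
Except in Section~\ref{sec:meas}, $\Y$ is countable whenever we discuss the public setting. A \emph{transcript} $h$ is a sequence of triples $(x_t,y_t,z_t)$, each listing an instance, a witness and a prediction. Let $\ell(h)$ be the maximum of $\sum_t\one\{z_t\notin F(x_t)\}$ over the sets $F$ consistent with the pairs $(x_t,y_t)$, and let $\ell(h)=0$ if there is no such set. Define $V_n(h)=\ell(h)$ when $|h|=n$, and
\begin{equation}\label{eq:value}
V_n(h)=\sup_x\ \inf_\pi\ \sup_y\ \E_{z\sim\pi}V_n\bigl(h\sqcup(x,y,z)\bigr)\qquad\text{when }|h|<n,
\end{equation}
where $\sqcup$ is concatenation. Then $\Rp(n):=V_n(\emptyset)$ is the public regret of \citet{shao}. Permitting inconsistent plays does not help the adversary, since they pay zero. By repeating a pair, the adversary ensures
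\begin{equation}\label{eq:stop}
V_n(h)\ge\ell(h)\qquad\text{whenever }|h|\le n.
\end{equation}
An oblivious learner can output the marginal laws of a public learner, so $\Ro\le\Rp\le\Rd$.

\section{Oblivious Learners}

\begin{theorem}[Derandomization in the Unrestricted Model]\label{thm:free}
In every unrestricted problem, $\Ro(T)=o(T)$ if and only if $\Rd(T)=o(T)$. Moreover, if $\Ro(T)=O(T^\alpha)$ with $\alpha<1$, then $\Rd(T)=O(T^\beta)$ for some $\beta<1$ depending only on $\alpha$.
\end{theorem}

\begin{remark*}
Since $\Rd(T)={\rm PFL}_T$ \citep[Theorem~6]{shao}, the condition ${\rm PFL}_T=o(T)$ also characterizes randomized learnability in this model.
\end{remark*}

The proof has two ingredients. The first rounds distributions when the target is a small set of hypotheses. The second replaces an arbitrary target by a small subset of it.

\subsection{Rounding against Small Targets}

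\begin{lemma}[Online Rounding]\label{lem:round}
Suppose that an unrestricted problem has a $(d,1/4)$-learner. Fix integers $m,T\ge1$ and $\gamma\in(0,1)$. There is a deterministic online rule that receives at most $T$ pairs $(x_t,\rho_t)$, where $\rho_t$ is a probability measure, and answers each with a label $z_t$, such that every nonempty $G\subseteq\cH$ with $|G|\le m$ satisfies
\[
\sum_t\one\{z_t\notin G(x_t)\}\le3\gamma T+2dm^2\log_2(2T^3+1)+\frac1\gamma\Bigl(m+\sum_t\rho_t(G(x_t)^\cc)\Bigr).
\]
\end{lemma}

The rule receives no witnesses. It relies on polynomially many experts, each of which orders the labels by a tournament in every round. For each $G$, some expert never lets a label outside $G(x_t)$ beat a label inside it. An unacceptable label that beats $\gamma$ of the mass thus shows that $\gamma$ of the mass is unacceptable. Appendix~\ref{app:round} gives the proof.

\subsection{Compressing the Target}

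\begin{lemma}[Witness Compression]\label{lem:compress}
Suppose that an unrestricted problem has an $(n,\eta^2)$-learner, where $0<\eta<1$. Put $m=2\lceil n^5/\eta^4\rceil$. For every multiple $N$ of $n$, there is a deterministic procedure for $N$ rounds of the following form. On seeing $x_t$, it either predicts a label or \emph{defers}, and in both cases it then sees $y_t$. At the end it outputs a finitely supported probability measure $\omega_t$ for each $t$ in the set $D$ of deferred rounds. For every consistent $F$:
\begin{enumerate}
\item[(a)] at most $\eta N$ of its predictions are mistakes;
\item[(b)] some nonempty $G\subseteq F$ with $|G|\le m$ satisfies $\sum_{t\in D}\omega_t(G(x_t)^\cc)\le15\eta N$.
\end{enumerate}
\end{lemma}

The point is that $m$ does not depend on $N$. The procedure runs the given learner on a random subsequence and defers when the resulting distribution has no large atom. On a deferred round, a correct label is typically either produced by many hypotheses or tied to a single identifiable witness. A bounded sample accounts for each kind. Appendix~\ref{app:compress} gives the proof.

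\subsection{Combining the Two Ingredients}

The measures $\omega_t$ arrive too late to serve as predictions. We use them as witnesses for a second learner.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
One direction follows from $\Ro\le\Rd$. Assume $\Ro(T)=o(T)$ and fix $\varepsilon\in(0,1/4]$. Choose a $(d,\varepsilon)$-learner $\A'$ and put $\eta=\varepsilon/(15d)$. Then choose an $(n,\eta^2)$-learner, and let $m$ be as in Lemma~\ref{lem:compress}. We play $d$ blocks of $N$ rounds each, where $N$ is a multiple of $n$, and write $T=dN$.

In each block, run the procedure of Lemma~\ref{lem:compress} afresh and follow its predictions. To handle deferred rounds, consider the following experiment. Independently for each block $i$, choose a uniform round $t_i$ of that block. If $t_i$ was deferred, draw $w_i\sim\omega_{t_i}$ and give the pair $(x_{t_i},w_i)$ to $\A'$. Otherwise give $\A'$ nothing.

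For a deferred round $t$ in block $b$, let $\rho_t$ be the output of $\A'$ at $x_t$, averaged over this experiment on blocks $1,\dots,b-1$. This finite average is determined by what has already been observed. We predict the answer to $(x_t,\rho_t)$ of a single copy of the rule in Lemma~\ref{lem:round}, with size bound $dm$, horizon $T$ and $\gamma=\sqrt\varepsilon$. The resulting learner is deterministic.

Fix the completed play and a consistent $F$. Let $G\subseteq F$ be the union of the $d$ sets given by Lemma~\ref{lem:compress}(b). In the experiment on all $d$ blocks, the probability that some $w_i$ lies outside $G(x_{t_i})$ is at most $15\eta d=\varepsilon$. Otherwise the finite set $G$ is consistent with the sequence given to $\A'$. The expected loss of $\A'$ against $G$ is therefore at most $\varepsilon d+\varepsilon d$. This expectation equals $N^{-1}\sum_{t\text{ deferred}}\rho_t(G(x_t)^\cc)$, so
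\[
\sum_{t\text{ deferred}}\rho_t(G(x_t)^\cc)\le2\varepsilon T.
\]
As $G(x_t)\subseteq F(x_t)$, the two lemmas bound the total number of mistakes by
\[
\eta T+5\sqrt\varepsilon\,T+2d^3m^2\log_2(2T^3+1)+dm/\sqrt\varepsilon .
\]
This is at most $7\sqrt\varepsilon\,T$ for some $T=T_\varepsilon$ bounded by a fixed polynomial in $d$, $n$ and $1/\varepsilon$. Restarting gives
\[
\Rd(T')\le7\sqrt\varepsilon\,(T'+T_\varepsilon)\qquad\text{for all }T'.
\]
Since $\varepsilon$ is arbitrary, $\Rd(T')=o(T')$.

If $\Ro(T)=O(T^\alpha)$, we can take $d=O(\varepsilon^{-1/(1-\alpha)})$ and $n=O(\eta^{-2/(1-\alpha)})$. Then $T_\varepsilon=O(\varepsilon^{-K})$ for some $K=K(\alpha)$, and the choice $\varepsilon=(T')^{-1/K}$ gives $\beta=1-1/(2K)$.
\end{proof}

\section{Public Learners}

We now allow an arbitrary family $\cS$. Theorem~\ref{thm:free} fails in this generality \citep[Theorem~19]{shao}, but public randomness can still be removed.

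\subsection{Equivalence with Deterministic Learnability}

\begin{theorem}[Derandomization in the Public Setting]\label{thm:public}
For every problem with countable $\Y$ and all integers $1\le n\le T$,
\[
\Rd(T)\le\lceil T/n\rceil\Rp(n)+n\Rp(T).
\]
Consequently, $\Rp(T)=o(T)$ if and only if $\Rd(T)=o(T)$.
\end{theorem}

\begin{proof}
Split the rounds into $\lceil T/n\rceil$ consecutive blocks of length at most $n$. In round $t$ the learner makes its real prediction $z_t$, sees $y_t$, and then selects an auxiliary label $w_t$. It keeps an \emph{outer} transcript $h$ of the triples $(x_t,y_t,w_t)$. For each block $b$, it keeps an \emph{inner} transcript $g_b$ of that block's triples $(x_t,w_t,z_t)$. Thus $w_t$ is a prediction in the outer game and a witness in the inner game. All transcripts start empty, so the potential
\[
\Psi=nV_T(h)+\sum_bV_n(g_b)
\]
starts at the claimed bound.

Fix $\kappa>0$. Suppose that $x$ arrives while the current inner transcript is $g$. By \eqref{eq:value}, there are measures $\pi$ and $\rho$ such that
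\begin{align}
\E_{w\sim\pi}V_T(h\sqcup(x,y,w))&\le V_T(h)+\kappa&&\text{for every }y,\label{eq:outer}\\
\E_{z\sim\rho}V_n(g\sqcup(x,w,z))&\le V_n(g)+\kappa&&\text{for every }w.\label{eq:inner}
\end{align}
Average \eqref{eq:inner} over $w\sim\pi$ and exchange the two expectations. Some label $z$ then satisfies
\begin{equation}\label{eq:swap}
\E_{w\sim\pi}V_n(g\sqcup(x,w,z))\le V_n(g)+\kappa.
\end{equation}
The learner predicts this $z$. Once $y$ is revealed, adding $n$ times \eqref{eq:outer} to \eqref{eq:swap} shows that some $w$ increases $\Psi$ by at most $(n+1)\kappa$. The learner selects such a $w$. No random choice has been made.

Let $F$ be consistent with the real play. At the end, at most $\ell(h)=V_T(h)$ rounds have $w_t\notin F(x_t)$. The blocks containing these rounds account for at most $nV_T(h)$ mistakes. In any other block $b$, the set $F$ is consistent with the pairs $(x_t,w_t)$. By \eqref{eq:stop}, that block has at most $V_n(g_b)$ mistakes. The number of mistakes is thus at most the final value of $\Psi$, which exceeds the initial value by at most $T(n+1)\kappa$. Letting $\kappa\to0$ proves the inequality.

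If $\Rp(T)=o(T)$, the inequality gives $\limsup_T\Rd(T)/T\le\Rp(n)/n$ for every $n$, so $\Rd(T)=o(T)$. The converse follows from $\Rp\le\Rd$.
\end{proof}

\subsection{The Optimal Price of Determinism}

The proof gives up a whole block for each unacceptable auxiliary label. We show that no reduction can avoid this loss.

\begin{definition}[Rate Function]
A \emph{rate function} is a nondecreasing $r:\N_+\to[1,\infty)$ with $r(1)=1$ and $r(n)/n$ nonincreasing. For such $r$, let
\[
\Phi_r(T)=\min_{1\le n\le T}\Bigl\{\frac Tn\,r(n)+n\,r(T)\Bigr\}.
\]
\end{definition}

Rate functions describe all nonzero public and deterministic regrets up to constants. Such a regret $R$ is nondecreasing and, by restarting, subadditive. Hence $\bar R(n)=\sup_kR(k)\min\{1,n/k\}$ lies between $R(n)$ and $2R(n)$, and $\bar R/\bar R(1)$ is a rate function.

\begin{theorem}[Tightness at Every Rate]\label{thm:tight}
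For all rate functions $r\le q$, there is a problem with countable $\X$ and $\Y$ such that, for every $T$,
\[
\frac{r(T)}{32}\le\Rp(T)\le4r(T),\qquad
\frac{\min\{q(T),\Phi_r(T)\}}{128}\le\Rd(T)\le8\min\{q(T),\Phi_r(T)\}.
\]
\end{theorem}

In the construction, certain predictions are acceptable only if a list of \emph{keys} is valid. A public learner can safely guess until the adversary certifies a key. A deterministic learner's guesses can be defeated without certifying anything, so it must rely on uncertified keys. Short lists then fail at rate $r(n)/n$, and long lists contain an invalid key at rate $nr(T)/T$. Appendix~\ref{app:tight} gives the construction and the proof.

\begin{corollary}[All Pairs of Rates]\label{cor:region}
Let $r$ and $q$ be rate functions. Some problem with countable $\Y$ has $\Rp=\Theta(r)$ and $\Rd=\Theta(q)$ if and only if $r=O(q)$ and $q=O(\Phi_r)$. In particular, for $\alpha,\beta\in[0,1]$, the rates $\Rp(T)=\Theta(T^\alpha)$ and $\Rd(T)=\Theta(T^\beta)$ occur together if and only if
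\[
\alpha\le\beta\le1-\frac{(1-\alpha)^2}{2-\alpha}.
\]
\end{corollary}

\begin{proof}
Necessity follows from $\Rp\le\Rd$ and Theorem~\ref{thm:public}. For sufficiency, apply Theorem~\ref{thm:tight} to $r$ and $\max\{r,q\}$. When $r(n)=n^\alpha$, the monotone terms $Tn^{\alpha-1}$ and $nT^\alpha$ balance at $n=T^{(1-\alpha)/(2-\alpha)}$, which gives the exponent.
\end{proof}

\begin{remark*}
The equivalence in Theorem~\ref{thm:public} has no counterpart at a fixed positive error rate. For an integer $M\ge1$, take $r(n)=\min\{n,\max\{M,n/M\}\}$ and $q(n)=n$. Considering $n\le M$ and $n>M$ separately gives $\Phi_r(T)\ge T$. Thus $\Rp(T)\le4T/M$ for all $T\ge M^2$, while $\Rd(T)\ge T/128$.
\end{remark*}

\subsection{Uncountable Label Spaces}\label{sec:meas}

The proof of Theorem~\ref{thm:public} uses countability only to take and exchange expectations. It applies unchanged whenever the maps $(y,z)\mapsto V_n(h\sqcup(x,y,z))$ are jointly measurable. Without an assumption of this kind, the classical failure of Fubini's theorem for a well-ordering yields a counterexample.

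\begin{example}\label{ex:omega}
Let $\Y$ be the first uncountable ordinal, with the $\sigma$-algebra of countable and co-countable sets. Let $\X=\N$ and $\cH=\Y^\X$, and let $\cS$ consist of the tails $\{z:z\ge y\}$. Against a deterministic prediction $z$ at a fresh instance, the adversary reveals $z+1$ and uses the tail starting there. Hence $\Rd(T)=T$.

Now let $\pi$ give mass one to each co-countable set. As a function of $z$, the quantity $\ell(h\sqcup(x,y,z))$ is constant on the co-countable set $\{z:z\ge y\}$, where it is at most $\ell(h)$. It is therefore measurable, with $\pi$-mean at most $\ell(h)$. Backward induction and \eqref{eq:stop} give $V_T=\ell$, so $\Rp(T)=0$.
\end{example}

\section{Conclusion}

Over a countable label space, randomness can make an otherwise unlearnable partial-feedback problem learnable only if two conditions both hold: the acceptable sets are restricted in advance, and the sampled predictions are hidden from the adversary. Public randomness can still improve the rate, by exactly the amounts in Corollary~\ref{cor:region}. Our reductions are information-theoretic, and we make no claim about their running time. The problems in Theorem~\ref{thm:tight} are restricted, so the best exponent $\beta$ in Theorem~\ref{thm:free} remains open.

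\appendix

\section{Proof of Online Rounding}\label{app:round}

A \emph{query} is a triple $(x,z,z')$ with $z\ne z'$. An \emph{expert} is a deterministic rule that reads queries online and declares one of $z,z'$ the winner of each. It is \emph{sound for $G$} on a sequence of queries if, whenever exactly one of $z,z'$ lies in $G(x)$, that label wins.

\begin{lemma}[Comparison Experts]\label{lem:experts}
Suppose that an unrestricted problem has a $(d,1/4)$-learner. For all $m,Q\ge1$, there is a family of at most $(2Q+1)^{2dm^2}$ experts with the following property. For every sequence of at most $Q$ queries and every nonempty $G\subseteq\cH$ with $|G|\le m$, some member is sound for $G$.
\end{lemma}

\begin{proof}
Let $\B$ predict a heaviest atom of the given learner's measure, with fixed tie-breaking, or a fixed label if there is no atom. On any $d$ pairs consistent with a set $\{f,g\}\subseteq\cH$, some round puts mass at least $3/4$ on $\{f(x),g(x)\}$. In that round an acceptable label has mass at least $3/8$ and each unacceptable label has mass at most $1/4$, so $\B$ is correct. Consequently, if the history of a copy of $\B$ is extended only by pairs that are consistent with $\{f,g\}$ and on which that copy errs, then it is extended fewer than $d$ times. This includes the case $f=g$.

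\smallskip\noindent\emph{Two hypotheses.}
Fix $f,g\in\cH$. Call a query \emph{positive} if $f(x)=z$ and $g(x)\ne z'$, and \emph{negative} if $f(x)\ne z$ and $g(x)=z'$. Keep two copies $\B_1,\B_2$ of $\B$, and process each query as follows.
\begin{enumerate}
\item Let $u$ be the prediction of $\B_1$ at $x$. If the query is positive or negative and $u\notin\{f(x),g(x)\}$, reset $u$ to $z$ or $z'$ respectively, and append $(x,u)$ to the history of $\B_1$.
\item Let $v$ be the prediction of $\B_2$ at $x$. If $g(x)\in\{u,z'\}$ and $v\ne g(x)$, reset $v$ to $g(x)$, and append $(x,v)$ to the history of $\B_2$.
\item Answer ``positive'' if $u=z$ or $v\ne z'$, and ``negative'' otherwise.
\end{enumerate}
On a positive query, either $u=z$, or $u=g(x)$ and hence $v=g(x)\ne z'$. On a negative query, $v=z'$ and $u\in\{f(x),z'\}$, so $u\ne z$. Both kinds are therefore answered correctly.

Each copy has fewer than $d$ resets, by the first paragraph applied to $\{f,g\}$ and to $\{g\}$. A reset is described by the index of its query and one bit, which selects between $z,z'$ in step~1 and between $u,z'$ in step~2. Given the list of resets, the procedure can be run without knowing $f$ or $g$. Call such a list a \emph{script}. There are at most $(2Q+1)^{2d}$ scripts.

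\smallskip\noindent\emph{Many hypotheses.}
Our experts are the $m\times m$ arrays of scripts. An array declares $z$ the winner exactly when one of its rows answers ``positive'' in every entry. Write $G=\{f_1,\dots,f_m\}$, with repetitions if necessary, and put the correct script for $(f_i,f_j)$ in entry $(i,j)$. If $z=f_i(x)$ and $z'\notin G(x)$, all of row $i$ is positive, so $z$ wins. If $z'=f_j(x)$ and $z\notin G(x)$, all of column $j$ is negative, so $z'$ wins.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $p_t$ be $\rho_t$ conditioned on its atoms of mass at least $1/T$, or a fixed point mass if there are none. Its support has at most $T$ labels. Since $|G(x_t)|\le m$,
\begin{equation}\label{eq:trunc}
p_t(G(x_t)^\cc)\le\rho_t(G(x_t)^\cc)+m/T.
\end{equation}
Take the family $\mathcal E$ of Lemma~\ref{lem:experts} with $Q=T^3$. In round $t$, submit one query at $x_t$ for each unordered pair of labels in the support of $p_t$. Write $z\succeq_e z'$ if $z=z'$ or expert $e$ lets $z$ beat $z'$. Call $z$ \emph{weak for $e$} if $p_t\{z':z\succeq_e z'\}<\gamma$.

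The set $W$ of labels weak for $e$ has $p_t(W)\le2\gamma$. Indeed, for independent $z,z'\sim p_t$, symmetry and the definition of $W$ give
\[
\tfrac12p_t(W)^2\le\Pr(z,z'\in W\text{ and }z\succeq_e z')\le\gamma\,p_t(W).
\]

Give each expert initial weight one. In round $t$, choose $z_t$ in the support of $p_t$ to minimize the total weight of the experts for which it is weak, and double those weights. Averaging over $p_t$ shows that the total weight grows by a factor of at most $1+2\gamma$. Hence, for each expert, $z_t$ is weak in at most
\[
\log_2|\mathcal E|+T\log_2(1+2\gamma)\le2dm^2\log_2(2T^3+1)+3\gamma T
\]
rounds.

Finally, take an expert that is sound for $G$ on the queries actually submitted. Suppose that $z_t\notin G(x_t)$ and $z_t$ is not weak for this expert. Every label that $z_t$ beats is also outside $G(x_t)$, so $p_t(G(x_t)^\cc)\ge\gamma$. By \eqref{eq:trunc}, there are at most $(m+\sum_t\rho_t(G(x_t)^\cc))/\gamma$ such rounds.
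\end{proof}

\section{Proof of Witness Compression}\label{app:compress}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $\A$ be the $(n,\eta^2)$-learner, and set
\[
\tau=\eta/n,\qquad\lambda=\eta^3/n^4,\qquad k=\lceil n^5/\eta^4\rceil.
\]
Split the rounds into $n$ consecutive segments of length $L=N/n$. For each round $t$, define a probability law $P_t$ as follows. Form a set $J$ by choosing one uniform round, independently, from each segment not containing $t$. Give $\A$ the pairs of the rounds of $J$ that precede $t$, in order, and draw $Z$ from its output at $x_t$. The law $\pi_t$ of $Z$ is known as soon as $x_t$ arrives. The procedure predicts an atom of $\pi_t$ of mass at least $\eta$ if there is one, and otherwise defers.

\smallskip\noindent\emph{Step 1: the predicted rounds.}
Fix the completed sequence. An \emph{explanation} is a tuple $(f_s)_{s\le N}$ of members of $\cH$ with $f_s(x_s)=y_s$. Every consistent $F$ contains the entries of an explanation. Because the problem is unrestricted, for every explanation and every nonempty set $I$ of rounds, $\{f_s:s\in I\}$ is consistent with the subsequence indexed by $I$. Averaging the guarantee of $\A$ over the subsequences with one round per segment gives
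\begin{equation}\label{eq:avg}
\sum_{t\le N}P_t\bigl(Z\notin\{y_t\}\cup\{f_s(x_t):s\in J\}\bigr)\le\eta^2N
\end{equation}
for every explanation. In particular, $\sum_t\pi_t(F(x_t)^\cc)\le\eta^2N$. Each mistaken prediction contributes at least $\eta$ to this sum, which proves (a).

\smallskip\noindent\emph{Step 2: attributing labels to witnesses.}
Fix $t\in D$. A label $z$ is \emph{heavy} if $\pi_t(z)\ge\lambda$, and \emph{light} otherwise. A round $s$ outside the segment of $t$ \emph{owns} $z$ if $z$ is light and $P_t(Z=z\mid s\in J)\ge\tau$. Ownership depends only on the observed sequence. Given an explanation, say that $s$ \emph{supplies} $z$ if $f_s(x_t)=z$. Let $E$ be the union of the following three events.
\begin{enumerate}
\item No member of $J$ supplies $Z$. By \eqref{eq:avg} and $\pi_t(y_t)<\eta$, these probabilities sum to at most $2\eta N$ over $t\in D$.
\item $Z$ is light and is supplied by a member of $J$ that does not own it. Given $s\in J$, the probability that $s$ is such a member is below $\tau$. So the event has probability at most $n\tau=\eta$.
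\item Two members of $J$ own a common label. A round owns at most $1/\tau$ labels. Within any segment not containing $t$, the average of $P_t(Z=z\mid s\in J)$ over $s$ is $\pi_t(z)$, so at most a $\lambda/\tau$ fraction of the segment owns a given label. By independence, the event has probability at most $n^2\lambda/\tau^2=\eta$.
\end{enumerate}
Thus, for every explanation,
\begin{equation}\label{eq:bad}
\sum_{t\in D}P_t(E)\le4\eta N.
\end{equation}
Outside $E$, either $Z$ is heavy and supplied by a member of $J$, or $Z$ has exactly one owner in $J$ and that owner supplies it.

Define the finitely supported measures
\[
\nu_t^s(z)=P_t(Z=z,\ s\in J,\text{ and $s$ is the only owner of $Z$ in $J$}).
\]
Let $a_t^s\le1/L$ be the mass of $\nu_t^s$, and put $a_t=\sum_sa_t^s$. Then $a_t\le P_t(Z\text{ is light})$. Set
\[
b_s=\sup_{f\in\cH:\ f(x_s)=y_s}\ \sum_{t\in D}\bigl(a_t^s-\nu_t^s(f(x_t))\bigr)\ge0.
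\]
For any explanation, $\sum_s\bigl(a_t^s-\nu_t^s(f_s(x_t))\bigr)$ is the probability that $Z$ has a unique owner in $J$ which does not supply it. This is at most $P_t(E)$. The entries of an explanation can be chosen independently of one another, and \eqref{eq:bad} holds for all choices. Taking the supremum in each entry separately gives
\begin{equation}\label{eq:product}
\sum_sb_s\le4\eta N.
\end{equation}

\smallskip\noindent\emph{Step 3: defining the output.}
For rounds $s_1,\dots,s_k$, put $\hat\nu_t=\frac Nk\sum_{l\le k}\nu_t^{s_l}$ and let $\hat a_t$ be its mass. If the $s_l$ are independent and uniform, then $\hat a_t$ is an average of $k$ independent variables in $[0,n]$ with mean $a_t\le1$. Hence $\E|\hat a_t-a_t|\le\sqrt{n/k}\le\eta$. Together with \eqref{eq:product}, this shows that some choice satisfies
\begin{equation}\label{eq:sample}
\sum_{t\in D}|\hat a_t-a_t|+\frac Nk\sum_{l\le k}b_{s_l}\le5\eta N.
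\end{equation}
Every quantity here is determined by the observed sequence, and the procedure takes the first such choice.

Let $\tilde\omega_t$ be the sum of $\hat\nu_t$ and the restriction of $\pi_t$ to heavy labels. Its mass is at most $1-a_t+\hat a_t$. Obtain $\omega_t$ by scaling $\tilde\omega_t$ down if its mass exceeds one, and by placing the missing mass on $y_t$ otherwise. For every set $S$,
\begin{equation}\label{eq:norm}
\omega_t(S)\ge\tilde\omega_t(S)-|\hat a_t-a_t|.
\end{equation}

\smallskip\noindent\emph{Step 4: choosing $G$.}
Fix a consistent $F$ and an explanation with entries in $F$. Let $G'$ consist of the hypotheses $f_s$ at $k$ independent uniform rounds. Let $c_t$ be the $P_t$-probability that $Z$ is heavy, is supplied by a member of $J$, and lies outside $G'(x_t)$.

If a fraction $\mu$ of all rounds supplies $z$, then $J$ contains a supplier of $z$ with probability at most $n\mu$, and $z\notin G'(x_t)$ with probability $(1-\mu)^k$. There are at most $1/\lambda$ heavy labels, and $\mu(1-\mu)^k\le1/k$. So $\E c_t\le n/(\lambda k)\le\eta$. Fix $G'$ with $\sum_{t\in D}c_t\le\eta N$, and put $G=G'\cup\{f_{s_1},\dots,f_{s_k}\}$. Then $G\subseteq F$ and $|G|\le2k=m$.

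By Step~2, the heavy labels in $G(x_t)$ have $\pi_t$-mass at least $1-P_t(E)-a_t-c_t$. By the definition of $b_s$,
\[
\sum_{t\in D}\hat\nu_t(G(x_t))\ge\sum_{t\in D}\hat a_t-\frac Nk\sum_{l\le k}b_{s_l}.
\]
Combining these with \eqref{eq:bad}, \eqref{eq:sample} and \eqref{eq:norm} gives
\[
\sum_{t\in D}\omega_t(G(x_t)^\cc)\le\sum_{t\in D}\bigl(P_t(E)+c_t+2|\hat a_t-a_t|\bigr)+\frac Nk\sum_{l\le k}b_{s_l}\le(4+1+10)\eta N.
\]
This proves (b).
\end{proof}

\section{Proof of the Optimal Price of Determinism}\label{app:tight}

This appendix proves Theorem~\ref{thm:tight}.

\subsection{Sparse Sets of Words}

Words and prefixes are finite and nonempty, and a word counts as a prefix of itself. A set $B$ of words is \emph{$r$-sparse} if every word of length $j$ has at most $r(j)$ prefixes in $B$. For a set $D$ of words, the \emph{depth} of $v\in D$ is the number of its prefixes in $D$.

\begin{lemma}\label{lem:sparse}
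Let $r$ be a rate function, and let $D$ be a finite set of words whose depths are at most $n$. There is a random $r$-sparse set $B\subseteq D$ such that every $K\subseteq D$ satisfies
\[
\Pr(B\cap K\ne\emptyset)\ge\tfrac1{16}\min\{1,\ |K|\,r(n)/n\}.
\]
\end{lemma}

\begin{proof}
Mark the words of $D$ independently with probability $p=r(n)/(4n)$. For $v\in D$ of depth $j$, let $X_v$ count its marked proper prefixes. Put $v$ in $B$ if it is marked and $X_v<\lfloor r(j)\rfloor$. If $v$ is the longest prefix in $B$ of a word $w$, then $w$ has at most $X_v+1\le r(j)\le r(|w|)$ prefixes in $B$. So $B$ is $r$-sparse.

We have $\E X_v\le pj\le r(j)/4$ and $\lfloor r(j)\rfloor\ge r(j)/2$. Markov's inequality gives $\Pr(X_v\ge\lfloor r(j)\rfloor)\le1/2$. By shrinking $K$, we may assume $|K|\le\lceil n/r(n)\rceil$. For $v\in K$, some other member of $K$ is then marked with probability at most $1/4$. These two events are determined by marks other than that of $v$. So with probability at least $p/4$, the word $v$ lies in $B$ and is the only marked member of $K$. These events are disjoint for different $v\in K$, and summing their probabilities proves the claim.
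\end{proof}

\subsection{The Problem}

Let $\X$ be the vertex set of the Rado graph \citep{rado}. This is a countable simple graph in which, for any disjoint finite sets $U$ and $W$, some vertex outside $U\cup W$ is adjacent to all of $U$ and to none of $W$. A \emph{key} is a word over $\X$, and it \emph{sits at} its last letter. A \emph{chain} is a word whose letters are keys. We identify $j\in\N_+$ with the word of length $j$ over a one-letter alphabet.

A parameter $\theta=(C,\iota,B_1,B_2,B_3)$ consists of a finite clique $C$, a map $\iota:\X\to\{0,1,\dots\}$ with finite support, a finite $r$-sparse set $B_1$ of keys, a finite $r$-sparse set $B_2$ of chains, and a finite $q$-sparse set $B_3\subseteq\N_+$. The set $\Theta$ of parameters is countable. Let $\mathcal L$ be the countable set of symbols of the following four disjoint kinds, and let $L_\theta(x)$ consist of those accepted at $x$.
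\begin{itemize}
\item A \emph{pointer} $\langle i\rangle$, with $i\ge0$ an integer, is accepted if $i=\iota(x)$.
\item A \emph{ticket} $(u,i)$, with $u$ a key and $i\ge0$ an integer, is accepted if $u$ sits at $x$, $u\notin B_1$, and either $x\notin C$ or $i\ne\iota(x)$.
\item A \emph{voucher} $(u,c)$, with $u$ a key and $c$ a chain, is accepted if $u$ sits at $x$, the last key of $c$ sits at a neighbor of $x$, neither $u$ nor any key of $c$ is in $B_1$, and $c\notin B_2$.
\item A \emph{counter} $j\in\N_+$ is accepted if $j\notin B_3$.
\end{itemize}

To obtain a set-realizable problem, put
\[
\Y=(\X\times\mathcal L)\cup\Theta,\qquad
S_\theta(x)=(\{x\}\times L_\theta(x))\cup\{\theta\},\qquad
\cS=\{S_\theta(x):\theta\in\Theta,\ x\in\X\}.
\]
Call the labels in $\Theta$ \emph{tags}. Let $\cH$ consist of the constant maps to tags and all maps $x\mapsto(x,\phi(x))$ with $\phi:\X\to\mathcal L$.

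If $F(x_t)\in\cS$ for every $t$, then $F$ contains exactly one constant map, with value $\theta$ say. Each $L_\theta(x)$ is nonempty, so comparing first coordinates shows that $F(x_t)=S_\theta(x_t)$ for every $t$. Conversely, $S_\theta$ is realized by the constant $\theta$ together with all maps whose $\phi$ satisfies $\phi(x)\in L_\theta(x)$ everywhere. The possible targets are thus exactly the maps $S_\theta$.

Predictions with the wrong first coordinate are always mistakes, and from now on we omit this coordinate. In both lower bounds the adversary reveals only pointers, at distinct instances. It can then choose $C,B_1,B_2,B_3$ freely at the end. It can also make every predicted tag wrong, by changing $\iota$ at an instance that was never played.

\subsection{The Public Regret}

\noindent\emph{Upper bound.}
Call a key \emph{certified} once it has been the first component of a revealed ticket or voucher. A certified key lies outside $B_1$ for every consistent $\theta$. The learner keeps a list $c$ of keys, initially empty. In round $t$ it writes $u_t=(x_1,\dots,x_t)$ and follows the first rule that applies.
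\begin{enumerate}
\item If $x_t$ has appeared before, repeat its witness. If a counter or a tag has been revealed, predict that.
\item If a certified key sits at a neighbor of $x_t$, append one such key to $c$ and predict the voucher $(u_t,c)$.
\item Predict the ticket $(u_t,i)$ with $i$ uniform in $\{1,\dots,T\}$.
\end{enumerate}

Fix the completed play and any consistent $\theta$. Rule~1 never errs. At most $r(T)$ rounds have $u_t\in B_1$. The chains used by rule~2 are distinct prefixes of one chain of length at most $T$, so at most $r(T)$ of them are in $B_2$. Every other mistake is made by rule~3, with $x_t\in C$ and $i=\iota(x_t)$.

At most one rule-3 round with $x_t\in C$ has a witness that is not a pointer. Indeed, such a witness is a counter or a tag, or it certifies a key sitting at $x_t$. Each later instance in $C$ equals $x_t$ or is adjacent to it, so it is handled by rule~1 or rule~2.

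The remaining mistakes occur in rounds where the random index $i$ equals the index of the revealed pointer. The number of these rounds does not depend on $\theta$. Its expectation is at most one, because the witness is fixed before $i$ is drawn. Hence $\Rp(T)\le2r(T)+2\le4r(T)$.

\medskip\noindent\emph{Lower bound.}
The adversary plays distinct instances and reveals whichever of $\langle0\rangle,\langle1\rangle$ the learner is less likely to predict. The number $M$ of predictions that differ from their witness has $\E M\ge T/2$. After the game, apply Lemma~\ref{lem:sparse} with $n=T$ twice. Draw $B_1$, with rate $r$, from the first components of the predicted tickets and vouchers. Draw $B_3$, with rate $q\ge r$, from the predicted counters. Each of the $M$ predictions is then wrong with probability at least $r(T)/(16T)$. So some consistent $\theta$ yields at least $Mr(T)/(16T)$ mistakes, and $\Rp(T)\ge r(T)/32$.

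\subsection{The Deterministic Regret}

\noindent\emph{Upper bound.}
Predicting the counter $t$ in round $t$ costs at most $q(T)$ mistakes. Theorem~\ref{thm:public} and $\Rp\le4r$ give $\Rd(T)\le8\Phi_r(T)$.

\medskip\noindent\emph{Lower bound.}
Fix a deterministic learner. The adversary keeps a finite set $W$ of \emph{retired} vertices, initially empty. In round $t$ it chooses a new instance $x_t\notin W$ that is adjacent to every earlier instance outside $W$ and to no vertex of $W$. It sets $\iota(x_t)=i$ if the prediction is a ticket $(u,i)$, sets $\iota(x_t)=i+1$ if the prediction is a pointer $\langle i\rangle$, and sets $\iota(x_t)=0$ otherwise. It reveals $\langle\iota(x_t)\rangle$.

Call the round \emph{linked} if the prediction is a voucher whose chain ends in a key sitting at a neighbor $v$ of $x_t$. Such a $v$ is not yet retired, and the adversary now retires it. At the end, let $C=\{x_1,\dots,x_T\}\setminus W$, which is a clique. Let $M_1$ count the linked rounds and $M_2$ the rounds in which a counter was predicted. We distinguish three cases.

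\smallskip\noindent\emph{Case 1: $M_1,M_2<T/4$.}
Every round of neither kind is a mistake unless its instance was retired. Since $|W|=M_1$, there are at least $T-2M_1-M_2>T/4\ge q(T)/4$ mistakes.

\smallskip\noindent\emph{Case 2: $M_2\ge T/4$.}
Draw $B_3$ from the predicted counters by Lemma~\ref{lem:sparse}, with rate $q$ and depth bound $T$. The expected number of mistakes is at least $M_2\,q(T)/(16T)\ge q(T)/64$.

\smallskip\noindent\emph{Case 3: $M_1\ge T/4$.}
Let $D_2$ be the set of chains predicted in linked rounds, and let $D_1$ be the set of their last keys. Different linked rounds retire different vertices, so their chains have different last keys. Consequently, a chain of depth $j$ in $D_2$ contains at least $j$ distinct keys of $D_1$.

Write $a(n)=r(n)/n$ and $b(n)=nr(T)/T$. Let $n\le T$ be the largest integer with $a(n)\ge b(n)$, which exists because $a(1)=1\ge b(1)$. Then
\begin{equation}\label{eq:balance}
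\Phi_r(T)/T\le2\min\{a(n),\,b(n+1)\}.
\end{equation}
For $T=1$ this is immediate. For $T\ge2$ we have $n<T$, and \eqref{eq:balance} follows by evaluating $a+b$ at $n$ and at $n+1$.

Apply Lemma~\ref{lem:sparse} twice with rate $r$. Draw $B_2$ from the chains of $D_2$ whose depth is at most $n$, with depth bound $n$. Draw $B_1$ from $D_1$, with depth bound $T$. A chain of depth at most $n$ lies in $B_2$ with probability at least $a(n)/16$. A deeper chain contains a key of $B_1$ with probability at least $\min\{1,b(n+1)\}/16$. Either event makes its voucher wrong. By \eqref{eq:balance} and $a(n)\le1$, each linked round is a mistake with probability at least $\Phi_r(T)/(32T)$. The expected number of mistakes is therefore at least $\Phi_r(T)/128$.

\smallskip
In all three cases, some consistent $\theta$ yields at least $\min\{q(T),\Phi_r(T)\}/128$ mistakes. This completes the proof of Theorem~\ref{thm:tight}. \qed

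\end{document}
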